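\documentclass[runningheads,letterpaper,oribibl]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\FFF}{\mathcal F}
\newcommand{\PPP}{\mathcal P}
\newcommand{\Ind}{\operatorname{Id}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{The Shapley Value in Bounded-Width Knapsack Games and Fixed-Dimensional Concave Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Shapley Value in Bounded-Width Knapsack Games}
\institute{}
\maketitle

\begin{abstract}
The knapsack problem has a pseudo-polynomial time algorithm and a fully polynomial time approximation scheme (FPTAS). We ask when the Shapley value of knapsack budgeted games inherits these properties. Say that one agent dominates another if it is no longer and no lighter, and let $d$ be the width of this order; $d$ is at most the number of distinct lengths. For every fixed $d$, we compute the Shapley value exactly in pseudo-polynomial time, with exponent $O(d2^d)$, and give a deterministic FPTAS with relative error. Under the Exponential Time Hypothesis, the exponent cannot be lowered to $o(2^d/d)$, even with only $d$ distinct lengths, and a hereditary class of dominance orders admits either kind of algorithm only if its width is bounded. The exact algorithm extends to all games in which a coalition maximizes a concave function over a polynomial-size grid of fixed dimension, provided that the objective at each single grid point is computed by a small automaton, in a common order of the agents. Such representations can be exponentially smaller than any automaton for the value function itself. They cover data valuation for convex learning with a fixed number of bounded integer parameters and bounded integer losses.
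\end{abstract}

\section{Introduction}\label{sec:intro}
The Shapley value~\cite{Shapley} divides the worth of a coalition according to the average marginal contributions of its members. Its definition involves every sub-coalition, and a basic question is which games allow us to compute it without listing them all. The worth of a coalition is often the optimum of an optimization problem. One would then like to know how much of the algorithmic theory of that problem carries over to the Shapley value.

In weighted voting games, computing the Shapley value is \#P-hard~\cite{Deng}, but dynamic programming takes only pseudo-polynomial time~\cite{Matsui}. Efficient algorithms are also known for games with small multi-issue representations~\cite{Conitzer}, marginal contribution nets~\cite{Ieong} or decision diagrams~\cite{Aadithya}, and for games with few types of interchangeable agents~\cite{Ueda}. Bhagat, Kim, Muthukrishnan and Weinsberg~\cite{BKMW} explained many such results by their \emph{algorithmic representation} framework: if the value of a coalition can be computed in one pass over the agents with few states, then the coalitions can be counted by their final state.

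The same paper introduced \emph{knapsack budgeted games}. Each of $n$ agents has a length and a weight, and a coalition is worth the largest weight that it can pack into a bin of size $B$. Here the state of the usual dynamic program is a whole array. Accordingly, the exact algorithm of~\cite{BKMW} takes time $O(B(w_{\max}+1)^{B+1}n^2)$, where $w_{\max}$ bounds the total value, and its additive approximation scheme is also exponential in $B$. Its authors asked whether these results can be improved, in particular whether polynomial time is possible when $n\gg B$.

We show that tractability is governed by the \emph{width} of the game: the largest number of agents whose lengths and weights both strictly increase. The width is small in several natural situations, none of which restricts the bin size or the magnitude of the lengths:
\begin{itemize}
\item {\em (Few Lengths)} Jobs come in $d$ standard sizes, and every job has its own profit. The Top-$k$ problem of~\cite{BKMW} is the case $d=1$.
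\item {\em (Few Weights)} Projects are rated on a scale with $d$ grades, and every project has its own cost.
\item {\em (Ranked Groups)} Workers belong to $d$ trades, and within a trade a more productive worker never uses more of the shared resource.
\end{itemize}

In a game of width $d$, an optimal packing is described by $d$ counts, and the value of a coalition is the maximum of a concave function on a $d$-dimensional grid. For the optimization problem with few lengths, this formulation is known to give a fixed-parameter algorithm~\cite{Etscheid}. For the Shapley value we need more, since we must count the coalitions for which \emph{some} grid point is good. Tracking all grid points takes exponentially many states, and we prove that every one-pass algorithm does, already for three lengths. Our approach is to write the game as a signed sum of polynomially many games, each of which looks at no more than $2^d$ grid points.

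\paragraph{\bf Our Contributions.}
Let $U$ be the sum of $n$, $B$ and the largest weight, and let ETH denote the Exponential Time Hypothesis.
\begin{itemize}
\item We compute the Shapley value in games of width $d$ in time $U^{O(d2^d)}$. For fixed $d$, we also give a deterministic FPTAS with relative error, for numbers written in binary (Theorems~\ref{thm:exact} and~\ref{thm:fptas}).
\item We show that the exponent must be exponential in $d$, and that $2$ is the right base. Under ETH, no algorithm runs in time $f(d)\,U^{o(2^d/d)}$, even for games with $d$ distinct lengths (Theorem~\ref{thm:lower}).
\item We obtain a dichotomy. On a hereditary class of dominance orders of unbounded width, there is no pseudo-polynomial time algorithm under ETH, and approximation within a factor $n^{1-\epsilon}$ is NP-hard (Theorem~\ref{thm:dichotomy}).
\item We introduce \emph{concave representations}, in which a coalition solves a concave integer program. For fixed dimension, the Shapley value is computable in time polynomial in the size of the grid and the number of states needed per grid point. Algorithmic representations are the case of dimension zero, and dimension three is exponentially more succinct (Theorems~\ref{thm:general} and~\ref{thm:separation}).
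\end{itemize}
One consequence concerns data valuation~\cite{Ghorbani}, where efficient exact algorithms have mainly been developed for nearest-neighbor models~\cite{Jia,Lyu}. We obtain exact values in pseudo-polynomial time for every integer-valued convex loss and every test score, when the model has a fixed number of integer parameters.

Several of our tools are borrowed. The signed sum rests on an Euler characteristic identity for convex geometries~\cite{Edelman}. Dohmen~\cite{Dohmen} used this structure to shorten inclusion--exclusion, in the spirit of Naiman and Wynn~\cite{Naiman}, and Scarf and Woods~\cite{Scarf} used a related cancellation for generating functions of semigroups. The bound $2^d$ is the parity argument familiar from Doignon's theorem~\cite{Doignon}. Our FPTAS rounds branching programs as in~\cite{Meka,Gopalan}, and our lower bound starts from a theorem of Marx~\cite{Marx}. To our knowledge, the resulting theorems on the Shapley value are new, as is the encoding of $2^k$ constraints by $k+O(1)$ lengths.

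\section{Preliminaries}
A \emph{cooperative game} $(N,v)$ has a set $N$ of $n\ge2$ agents and a value function $v:2^N\to\RR$ with $v(\emptyset)=0$. The Shapley value of agent $i$ is
\begin{equation}\label{eq:shapley}
\phi_i(v)=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\,\bigl(v(S\cup\{i\})-v(S)\bigr).
\end{equation}
The coefficient of $S$ is the probability that $S$ is the set of predecessors of $i$ in a uniformly random order. The formula is linear in $v$, and we also apply it to functions with $v(\emptyset)\ne0$. We write $\Ind(\cdot)$ for the indicator of a condition.

A \emph{grid} $X$ is the set of integer points of a box in $\RR^d$. A function $F:X\to\RR\cup\{-\infty\}$ is \emph{concave} if it is the restriction of a concave function $\RR^d\to\RR\cup\{-\infty\}$, and \emph{convex} if $-F$ is concave. We \emph{rank} the points at which $F$ is finite by their $F$-values, breaking ties lexicographically, and speak of the \emph{top} and \emph{bottom} points of a set.

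For $Y\subseteq X$, let $\cl(Y)=\conv(Y)\cap\ZZ^d$, and let $\ext(Y)$ be the set of vertices of $\conv(Y)$. We call $Y$ \emph{closed} if $Y=\cl(Y)$, and \emph{free} if $Y=\cl(Y)=\ext(Y)$. Let $\FFF$ be the family of nonempty free subsets of $X$. A free set has at most $2^d$ points: otherwise two of them agree modulo 2, and their midpoint belongs to the set without being a vertex. Hence $|\FFF|\le|X|^{2^d}$. We can list $\FFF$ in time $|X|^{O(2^d)}$ by testing every small subset with linear programming.

\section{Knapsack Budgeted Games of Bounded Width}\label{sec:width}
A \emph{knapsack budgeted game} is given by a bin size $B$ and, for each agent $i$, a length $0<l_i\le B$ and a weight $w_i\ge0$, all integers. Its value function is
\[
v(S)=\max\{w(T):T\subseteq S,\ l(T)\le B\},
\]
where $w(T)$ and $l(T)$ denote sums. We put $U=n+B+\max_i w_i$. Every marginal contribution of $i$ lies in $[0,w_i]$, and it equals $w_i$ when $i$ comes first. Thus
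\begin{equation}\label{eq:range}
w_i/n\le\phi_i\le w_i.
\end{equation}

Agent $i$ \emph{dominates} agent $j$ if $l_i\le l_j$ and $w_i\ge w_j$; identical agents are ordered by their labels. The \emph{width} $d$ is the size of a largest antichain of this partial order. By Dilworth's theorem, we can partition $N$ in polynomial time into chains $C_1,\dots,C_d$. We list each chain starting from its dominant agent.

Let $X=\{0,\dots,n\}^d$. For $S\subseteq N$ and $x\in X$, let $T_S(x)$ consist of the first $\min\{x_j,|S\cap C_j|\}$ members of $S\cap C_j$, for every $j$. Define
\[
F_S(x)=\begin{cases}w(T_S(x))&\text{if $|T_S(x)|\ge\sum_jx_j$ and $l(T_S(x))\le B$,}\\-\infty&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:concave}
For every $S$, the function $F_S$ is concave, $F_S(0)=0$, and $v(S)=\max_{x\in X}F_S(x)$.
\end{lemma}
\begin{proof}
Let $f_j(t)$ and $g_j(t)$ be the weight and the length of the first $t$ members of $S\cap C_j$, interpolated linearly on $[0,|S\cap C_j|]$. Then $f_j$ is concave and $g_j$ is convex. The function that equals $\sum_jf_j(x_j)$ on the convex set $\{x:\sum_jg_j(x_j)\le B\}$, and $-\infty$ elsewhere, is concave and agrees with $F_S$. If $T\subseteq S$ and $x_j=|T\cap C_j|$ for all $j$, then $T_S(x)$ is no longer and no lighter than $T$. This gives the formula for $v(S)$. \qed
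\end{proof}

\section{The Shapley Value in Games of Bounded Width}\label{sec:algorithms}
We give an exact algorithm and an approximation scheme. Both use the same decomposition of the value function.

\subsection{Exact Computation}

\begin{theorem}\label{thm:exact}
In knapsack budgeted games of width $d$, the Shapley value can be computed in time $U^{O(d2^d)}$.
\end{theorem}

Consider first a concave function on an interval of integers. Its maximum equals $\sum_xF(x)-\sum_x\min\{F(x),F(x+1)\}$, since every value except the top one is cancelled by one adjacent pair. The following lemma is the $d$-dimensional form of this identity (see Appendix~\ref{app:A} for a proof). What matters is that $\FFF$ does not depend on $F$.

\begin{lemma}\label{lem:euler}
Let $F$ be concave on a grid $X$ and finite somewhere, with top point $x^*$. For every function $\chi$ on the points where $F$ is finite,
\[
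\chi(x^*)=\sum_{A\in\FFF:\ F\text{ finite on }A}(-1)^{|A|+1}\chi(\text{bottom point of }A).
\]
\end{lemma}

\begin{proof}(of Theorem~\ref{thm:exact})
For $A\in\FFF$, let $v_A(S)=\min_{x\in A}F_S(x)$ if this is finite, and $v_A(S)=0$ otherwise. Lemmas~\ref{lem:concave} and~\ref{lem:euler}, with $\chi=F_S$, give $v=\sum_A(-1)^{|A|+1}v_A$. Therefore
\[
\phi_i(v)=\sum_{A\in\FFF}(-1)^{|A|+1}\phi_i(v_A).
\]
Fix $A$ and scan the agents chain by chain. The state of the scan consists of the number of members of $S$ seen in the current chain and, for each $x\in A$, the size, length and weight of the part of $T_S(x)$ seen so far. These are at most $3\cdot2^d+1$ integers in $[0,U^2]$. The next state is determined by the current one and by whether the next agent belongs to $S$. The final state determines $v_A(S)$.

Let $c(j,s,\sigma)$ be the number of ways to choose $s$ agents other than $i$ among the first $j$ so that the scan reaches state $\sigma$. Each entry passes its count to at most two entries of the next layer, so the table can be filled in time $U^{O(2^d)}$. We fill it once with $i$ absent and once with $i$ present. This yields the sums of $v_A(S)$ and of $v_A(S\cup\{i\})$ over the sets $S\subseteq N\setminus\{i\}$ of each size, and hence $\phi_i(v_A)$. Finally, $\FFF$ has at most $(n+1)^{d2^d}$ members and can be listed in time $U^{O(d2^d)}$. \qed
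\end{proof}

\subsection{Multiplicative Approximation}
For fixed $d$, sampling and~\eqref{eq:range} give a randomized approximation scheme. We show that randomness is not needed.

\begin{theorem}\label{thm:fptas}
In knapsack budgeted games of width $d$ and for $0<\epsilon<1$, a number $\hat\phi_i$ with $|\hat\phi_i-\phi_i|\le\epsilon\phi_i$ can be computed deterministically in time $(n/\epsilon)^{2^{O(d)}}$ times a polynomial in the binary length of the input.
\end{theorem}

Rounding the weights of the agents would not suffice, because $w_i$ may be tiny compared with the others. We round partial sums instead, by the method of~\cite{Meka,Gopalan} (see Appendix~\ref{app:A} for a proof in the form we need).

\begin{lemma}\label{lem:round}
Let a random walk take $n$ steps from a fixed node through an explicitly given layered graph with rational transition probabilities. Let each arc carry a vector in $\ZZ^q$, and let $Z$ be the sum of these vectors along the walk. Given $\theta\in\ZZ^q$ and $0<\delta<1$, the distribution of $(\Ind(Z_r\ge\theta_r))_{r\le q}$ can be computed within total variation distance $\delta$, deterministically, in time $(qn/\delta)^{O(q)}$ times a polynomial in the binary length of the input.
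\end{lemma}

\begin{proof}(of Theorem~\ref{thm:fptas})
Assume $w_i>0$, since otherwise $\phi_i=0$. Draw $S$ from the distribution in~\eqref{eq:shapley}, and put $S'=S\cup\{i\}$ and $J=\lceil2n/\epsilon\rceil$. Since $0\le v(S')-v(S)\le w_i$, the number
\[
\frac{w_i}{J}\sum_{j=1}^J\Pr\bigl[v(S')-v(S)\ge jw_i/J\bigr]
\]
is within $w_i/J\le\epsilon w_i/(2n)$ of $\phi_i$. By~\eqref{eq:range}, it suffices to estimate each of these probabilities within $\epsilon/(2n)$.

Fix a threshold $\tau$, which we may round up to an integer. For $A,A'\in\FFF$, let $E_{A,A'}$ be the event that $F_S$ is finite on $A$, that $F_{S'}$ is finite on $A'$, and that $\min_{A'}F_{S'}-\min_AF_S\ge\tau$. Applying Lemma~\ref{lem:euler} to $F_S$ and then to $F_{S'}$ gives
\[
\Pr[v(S')-v(S)\ge\tau]=\sum_{A,A'\in\FFF}(-1)^{|A|+|A'|}\Pr[E_{A,A'}].
\]
The event $E_{A,A'}$ is determined by $q\le4^d+2^{d+2}$ threshold tests. These are the size and length tests for each $T_S(x)$ with $x\in A$ and each $T_{S'}(x')$ with $x'\in A'$, and the tests $w(T_{S'}(x'))-w(T_S(x))\ge\tau$.

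We generate $S$ during the chain-by-chain scan. If $t$ agents other than $i$ have been scanned and $s$ of them were included, we include the next such agent with probability $(s+1)/(t+2)$. A given set $S$ then has probability $|S|!(n-1-|S|)!/n!$, as required. A node of the walk records the position, $s$, and the number of members of $S$ seen in the current chain. Each arc determines whether the scanned agent belongs to $T_S(x)$ and to $T_{S'}(x')$. So every tested quantity is a sum of arc labels. We apply Lemma~\ref{lem:round} with $\delta=\epsilon/(2n|\FFF|^2)$ to every pair $A,A'$ and every threshold. As $|\FFF|\le(n+1)^{d2^d}$, the running time is as claimed. \qed
\end{proof}

\section{Lower Bounds}\label{sec:lower}
Call a game \emph{aligned} if $l_i<l_j$ implies $w_i<w_j$. Our lower bound holds for aligned games, which is what the dichotomy will require. Lemmas~\ref{lem:gadget} and~\ref{lem:count} and Theorem~\ref{thm:dichotomy} are proved in Appendix~\ref{app:B}.

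\begin{theorem}\label{thm:lower}
Assuming ETH, there is no computable $f$ such that the Shapley value can be computed in time $f(d)\,U^{o(2^d/d)}$ in aligned knapsack budgeted games with at most $d$ distinct lengths.
\end{theorem}

An instance of \emph{2-CSP} has variables over an alphabet of size $D$, and $m$ constraints, each listing the allowed pairs of values for two variables. We use the following theorem of Marx~\cite{Marx}, as stated in~\cite[Theorem~1.4]{Karthik}: assuming ETH, there is no computable $f$ such that satisfiability of 2-CSP on bipartite 3-regular constraint graphs can be decided in time $f(m)\,D^{o(m/\log m)}$.

The main step is to produce, with only $k+O(1)$ lengths, an instance whose optimal packings follow an arbitrary table with $2^k$ rows. Each row will enforce one linear equation on small perturbations of the weights.

\begin{lemma}\label{lem:gadget}
Given $k,R\ge1$ and points $p(0),\dots,p(2^k-1)\in\{0,\dots,R\}^4$, one can compute a knapsack instance with positive integer data, at most $k+13$ distinct lengths, and marked items $(r,t)$ for $1\le r\le4$ and $1\le t\le R$, such that:
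\begin{enumerate}
\item the intersections of the optimal packings with the set of marked items are exactly the sets $P_a=\{(r,t):t\le p_r(a)\}$, for $0\le a<2^k$;
\item the instance is aligned, and every item is shorter than the bin and lighter than the optimal value $\OPT$.
\end{enumerate}
\end{lemma}

We pass from Shapley values to counts by interpolation, a standard device in hardness proofs for the Shapley value (see, e.g.,~\cite{Livshits}).

\begin{lemma}\label{lem:count}
Consider a knapsack budgeted game on a set $N_0$ of $n_0$ agents, and an integer $\tau\ge0$. The numbers $c_s=\#\{S\subseteq N_0:|S|=s,\ v(S)\le\tau\}$ can be computed in polynomial time from $2(n_0+1)$ Shapley values. Each is taken in a game obtained by adding at most $n_0+1$ identical agents of length $B$ and weight $\tau$ or $\tau+1$.
\end{lemma}

\begin{proof}(of Theorem~\ref{thm:lower})
Take a bipartite 3-regular 2-CSP over $\{0,\dots,D-1\}$, with $D\ge2$ and $m/3$ variables on each side. Constraint $e\in\{1,\dots,m\}$ joins the left variable $u_e$ to the right variable $u'_e$ and has a set $K_e\ne\emptyset$ of allowed pairs. Put $k=\lceil\log_2(3m)\rceil$ and $R=2^k$.

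\emph{Constraints as equations.} For $1\le j\le m/3$ and $1\le e\le m$, define
\begin{gather*}
Y_{1,2j-1}=\{0,1,\dots,D-1\},\qquad Y_{2,2j-1}=\{0,D,\dots,(D-1)D\},\\
Y_{3,2e-1}=\{-\alpha-D\beta:(\alpha,\beta)\in K_e\}.
\end{gather*}
Whenever $Y_{r,2j-1}$ has just been defined, let $Y_{r,2j}=-Y_{r,2j-1}$. Let all other sets $Y_{r,t}$ with $r\le3$ and $t\le R$ be $\{0\}$.

We list points of $\{0,\dots,R\}^3$. For each pair of sets $Y_{r,2j-1},Y_{r,2j}$ defined above, take $2j$ times the $r$-th unit vector. For each constraint $e$, take $(2u_e-1,2u'_e-1,2e-1)$. These are $8m/3$ points. Repeat some of them to get $2^k$ points, and append the fourth coordinate $p_4(a)=a+1$ to the $a$-th point. For a choice $y$ of numbers $y_{r,t}\in Y_{r,t}$, let
\[
\sigma_a(y)=\sum_{r\le3}\ \sum_{t\le p_r(a)}y_{r,t}.
\]
The equations $\sigma_a(y)=0$ for points of the first kind say that $y_{r,2j}=-y_{r,2j-1}$. Given this, those of the second kind say that $y_{1,2u_e-1}+y_{2,2u'_e-1}+y_{3,2e-1}=0$. So the solutions of all the equations correspond to the satisfying assignments.

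\emph{Equations as inequalities.} For $b\in\{0,1\}^{2^k}$, indexed from $0$, set $Y_{4,a+1}=\{b_a-b_{a-1}\}$, with $b_{-1}=0$. Then the sum of $y$ over $P_a$ is $y(P_a)=\sigma_a(y)+b_a$. For an integer $\sigma$, we have $\Ind(\sigma=0)=\Ind(\sigma\le0)-\Ind(\sigma+1\le0)$. Multiplying over $a$, the number of satisfying assignments is
\[
\sum_b(-1)^{\sum_ab_a}H_b,\qquad\text{where }H_b=\#\{y:y(P_a)\le0\text{ for all }a\}.
\]

\emph{Inequalities as coalitions.} Fix $b$. Apply Lemma~\ref{lem:gadget} to the points $p(a)$. Let $I$ be the resulting set of items, with lengths $l_h$ and weights $\omega_h$, and put $Y_h=\{0\}$ for unmarked items $h$. Let $\Delta=2|I|D^2+1$. For each $h\in I$ and $y\in Y_h$, create an agent of \emph{color} $h$, length $l_h$ and weight $\Delta\omega_h+y$. Keep the same bin.

A coalition $S$ with exactly one agent of each color is a choice of $y$. Since all $|y_h|<D^2$, an optimal packing of $S$ is also optimal for the weights $\omega$. Thus
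\[
v(S)=\Delta\cdot\OPT+\max_ay(P_a),
\]
and $H_b$ is the number of such coalitions with $v(S)\le\tau$, where $\tau=\Delta\cdot\OPT$. For $J\subseteq I$, let $c^J$ count the coalitions of size $|I|$ and value at most $\tau$ that use only colors in $J$. By inclusion--exclusion, $H_b=\sum_J(-1)^{|I\setminus J|}c^J$. Lemma~\ref{lem:count} computes each $c^J$ from Shapley values.

The queried games have at most $d=k+14$ distinct lengths. They are aligned, by property~2 of Lemma~\ref{lem:gadget} and the choice of $\Delta$. The instance of Lemma~\ref{lem:gadget} depends only on the constraint graph. Hence both the number of queries and the value of $U$ in each are at most $f_1(m)D^2$, for a computable $f_1$, and the remaining work is at most a computable function of $m$ times $D^{O(1)}$. Since $2^d/d=\Theta(m/\log m)$, an algorithm as in the theorem would solve the 2-CSP in time $f_2(m)\,D^{o(m/\log m)}$ for a computable $f_2$. \qed
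\end{proof}

A class of finite partial orders is \emph{hereditary} if it is closed under isomorphism and under taking induced suborders. Among such restrictions on the dominance order, bounded width is the only one that yields either of our algorithms.

\begin{theorem}\label{thm:dichotomy}
Let $\PPP$ be a hereditary class, and consider the knapsack budgeted games whose dominance order belongs to $\PPP$.
\begin{enumerate}
\item If $\PPP$ has bounded width, the Shapley value has a pseudo-polynomial time algorithm and a deterministic FPTAS.
\item Otherwise, it has no pseudo-polynomial time algorithm unless ETH fails. Moreover, for every fixed $0<\epsilon<1$ and numbers written in binary, it is NP-hard to find $z$ with $z\le\phi_i\le n^{1-\epsilon}z$.
\end{enumerate}
\end{theorem}

By~\eqref{eq:range}, a factor $n$ is always achievable. The theorem also answers the question of~\cite{BKMW} about $n\gg B$. Adding agents of weight zero does not change the Shapley values of the others. So, under ETH, there is no polynomial time algorithm even for games with $n\ge B^c$, for any fixed $c$.

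\section{Generalizations}\label{sec:general}
The exact algorithm used only two facts: the objective is concave, and its value at one grid point is easy to track. We now make these the definition of a framework. An \emph{automaton} with $m$ states starts in a fixed state, reads the members of $S$ in a fixed order of $N$, and returns an output determined by its final state. Each transition depends on the current state and the agent read. This is a decomposition in the sense of~\cite{BKMW}, with $m$ counting the joint values of its variables.

\begin{definition}\label{def:concave}
A \emph{concave representation} of a game $(N,v)$, of dimension $d$ and with $m$ states, consists of a grid $X\subset\ZZ^d$, functions $F_S:X\to\mathbb Q\cup\{-\infty\}$ for $S\subseteq N$, and a payoff function $\psi$, such that:
\begin{enumerate}
\item each $F_S$ is concave and finite somewhere;
\item $v(S)=\psi(x_S,F_S(x_S))$, where $x_S$ is the top point of $F_S$;
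\item for each $x\in X$, an automaton with at most $m$ states computes $S\mapsto F_S(x)$, and all these automata use the same order of $N$.
\end{enumerate}
\end{definition}

The payoff function is arbitrary. In particular, it may evaluate the decision of the coalition by a criterion other than the one that was optimized.

\begin{theorem}\label{thm:general}
Given a concave representation of dimension $d$ with $m$ states, the Shapley value of an agent can be computed with $O(n^2)\cdot(m|X|)^{O(2^d)}$ arithmetic operations and evaluations of $\psi$, of transitions and of outputs.
\end{theorem}
\begin{proof}
For $A\in\FFF$, let $v_A(S)=0$ if $F_S$ is not finite on $A$. Otherwise let $v_A(S)=\psi(y,F_S(y))$, where $y$ is the bottom point of $A$ under $F_S$. Lemma~\ref{lem:euler}, with $\chi(x)=\psi(x,F_S(x))$, gives $v=\sum_A(-1)^{|A|+1}v_A$. Running the automata of the points of $A$ side by side computes $v_A$ with at most $m^{2^d}$ states. As in the proof of Theorem~\ref{thm:exact}, we count coalitions by position, size and state to obtain $\phi_i(v_A)$, and then sum over the at most $|X|^{2^d}$ free sets. \qed
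\end{proof}

For $d=0$, this is the algorithmic representation framework. The next theorem shows, without any complexity assumption, that higher dimensions cannot be simulated efficiently within it. The remaining proofs are in Appendix~\ref{app:C}.

\begin{theorem}\label{thm:separation}
For infinitely many $n$, there is a knapsack budgeted game with three distinct lengths and $U=O(n^2)$ such that every automaton computing $v$, in any order, has $2^{\Omega(n)}$ states. These games have concave representations of dimension three with $|X|$ and $m$ polynomial in $n$.
\end{theorem}

\begin{corollary}(Multiple Budgets)\label{cor:budgets}
Consider knapsack budgeted games with any number of budget constraints, in which the agents have at most $d$ distinct length vectors. The Shapley value can be computed in time $(n+\max_iw_i)^{O(d2^d)}$ times a polynomial in the binary length of the input.
\end{corollary}

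\begin{corollary}(Data Valuation)\label{cor:data}
Let $X\subset\ZZ^d$ be a grid of models. Let a regularizer $L_0$ and losses $L_1,\dots,L_n$ be convex functions $X\to\{0,\dots,W\}$, with $W\ge1$, and let $u:X\to\mathbb Q$ be any score, all given by tables. Let $x_S$ be the lexicographically last minimizer of $L_0+\sum_{i\in S}L_i$, and let $v(S)=u(x_S)-u(x_\emptyset)$. The Shapley value can be computed with $(nW|X|)^{O(2^d)}$ arithmetic operations.
\end{corollary}

For example, the last corollary applies to the hinge loss and to absolute deviation on integer data, with $u$ the accuracy or error on a test set.

\section{Further Discussion}\label{sec:discuss}
Under ETH, bounded width is exactly what a hereditary class of dominance orders needs for the Shapley value to inherit the two classical knapsack algorithms. The exact algorithm comes from a general principle: maximizing a concave function over a grid of fixed dimension preserves the tractability given by small automata. Since our exact algorithms compute sums over coalitions of each size, they also give the Banzhaf index.

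The algorithms are polynomial only for fixed $d$, and their exponents are large. Theorem~\ref{thm:lower} shows that this is largely unavoidable, but it leaves a gap between $2^d/d$ and $d2^d$. We also do not know whether there is a deterministic FPTAS when the width is unbounded and the numbers are written in unary. Sampling gives a randomized scheme in that case.

\appendix
\section{Missing Proofs from Section~\ref{sec:algorithms}}\label{app:A}

\begin{proof}(Lemma~\ref{lem:euler})
For a closed set $C\subseteq X$, let $e(C)=\sum_{A\in\FFF,\,A\subseteq C}(-1)^{|A|+1}$. Clearly $e(\emptyset)=0$. We first recall why $e(C)=1$ when $C\ne\emptyset$~\cite{Edelman}. Group the subsets $Y\subseteq C$ by their closure $A$, which lies in $C$. For a closed $A$, we have $\cl(Y)=A$ exactly when $\ext(A)\subseteq Y\subseteq A$. The sum of $(-1)^{|Y|}$ over these $Y$ is $(-1)^{|A|}$ if $A$ is free, and $0$ otherwise. Counting the empty set separately, $0=\sum_{Y\subseteq C}(-1)^{|Y|}=1-e(C)$.

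As $X$ is finite, there is a small linear function $\kappa$ such that $F+\kappa$ takes distinct values at the points where $F$ is finite, in the order of their ranking. For such a point $x$, let $C_x$ consist of $x$ and all points ranked above it. Both $C_x$ and $C_x\setminus\{x\}$ are superlevel sets in $X$ of the concave function $F+\kappa$, so both are closed. The free sets with bottom point $x$ are those contained in $C_x$ but not in $C_x\setminus\{x\}$. The coefficient of $\chi(x)$ in the sum is therefore $e(C_x)-e(C_x\setminus\{x\})$. This is $1$ for $x=x^*$ and $0$ otherwise. \qed
\end{proof}

\begin{proof}(Lemma~\ref{lem:round})
Let $\eta=\delta/(qn)$ and fix a coordinate $r$. Working from the last layer backwards, we construct for each node $u$ a nondecreasing map $\rho_u$ on $\ZZ\cup\{-\infty\}$, with $\rho_u(z)\le z$ and at most $1/\eta+1$ values. The \emph{rounded process} applies $\rho_u$ to its running sum whenever it arrives at $u$, and accepts if the final sum is at least $\theta_r$.

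Suppose that the maps are defined on all layers after that of $u$. Let $p_u(z)$ be the probability that the rounded process accepts when it continues from $u$ with sum $z$, without rounding at $u$. This is nondecreasing in $z$, and $p_u(-\infty)=0$. For each integer $1\le j\le1/\eta$, let $z_j$ be the least integer with $p_u(z_j)\ge j\eta$, if there is one. Let $\rho_u(z)$ be the largest $z_j\le z$, or $-\infty$ if there is none. Then
\begin{equation}\label{eq:round}
0\le p_u(z)-p_u(\rho_u(z))<\eta.
\end{equation}

Let $h$ bound the absolute values of the labels, and suppose that $t$ steps remain after $u$. By induction, $p_u$ is zero for $z<\theta_r-th$ and constant for $z\ge\theta_r+th$. So each $z_j$ is found by binary search. Evaluating $p_u$ needs only the stored breakpoints and their probabilities in the next layer. The product of the denominators of all transition probabilities is a common denominator for these numbers, so their length is polynomial.

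If the rounded process accepts, then $Z_r\ge\theta_r$. By~\eqref{eq:round} and induction over the layers, its acceptance probability is at least $\Pr[Z_r\ge\theta_r]-n\eta$. Hence the two outcomes differ with probability at most $n\eta$. Now run the $q$ rounded processes on the same walk. With probability at least $1-\delta$, all $q$ outcomes are correct. The joint process has at most $(1/\eta+1)^q$ states per node, and we compute its final distribution layer by layer. \qed
\end{proof}

\section{Missing Proofs from Section~\ref{sec:lower}}\label{app:B}

\begin{proof}(Lemma~\ref{lem:gadget})
We build a sum of univariate convex functions whose minimizers on a lattice are the rows of the table, and then turn it into a knapsack instance.

\emph{Step 1: choosing a row.} Let $Q(s)$ be a sum of squares of integer linear forms in $s=(s_1,\dots,s_k)$. We claim that there are forms $\lambda_i(s)=s_i-\mu_i(s_1,\dots,s_{i-1})$, with each $\mu_i$ an integer linear form, such that $Q+\sum_i\lambda_i^2=\sum_i\gamma_is_i^2$ for positive integers $\gamma_i$. Indeed, write $Q=Q'+2s_k\mu_k+cs_k^2$, where $c\ge0$, $Q'$ and $\mu_k$ do not involve $s_k$, and $Q'$ is again a sum of squares. Then
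\[
Q+(s_k-\mu_k)^2=(Q'+\mu_k^2)+(c+1)s_k^2,
\]
and we continue with $Q'+\mu_k^2$.

Apply the claim to $Q=a(s)^2$, where $a(s)=\sum_i2^{i-1}s_i$. The map $s\mapsto\lambda(s)$ is triangular with unit diagonal, and so has an integer linear inverse. Thus $\sum_i\gamma_is_i=\sum_i\beta_i\lambda_i(s)$ for some integers $\beta_i$, and
\begin{equation}\label{eq:cube}
a(s)^2+\sum_i\bigl(\lambda_i(s)^2-\beta_i\lambda_i(s)\bigr)=\sum_i\gamma_is_i(s_i-1).
\end{equation}
The right side is zero on $\{0,1\}^k$ and positive on the rest of $\ZZ^k$.

\emph{Step 2: reading the row.} Put $M=2R+1$, and let $p(a)=0$ for integers $a$ outside $[0,2^k)$. Every integer $u$ can be written uniquely as $u=Ma+y$ with $|y|\le R$. Define
\[
G(u)=u^2-y^2=M^2a^2+2May,\qquad\pi_r(u)=p_r(a)^2-2p_r(a)y.
\]
When $|y|<R$, the second differences of $G$ and $\pi_r$ at $u$ vanish. When $|y|=R$, the second difference of $G$ is $M$, and that of $\pi_r$ is at least $-12R^2$, because $|\pi_r|\le3R^2$. So with $\Lambda=6R$, both $\Lambda G$ and $\Lambda G+\pi_r$ are convex on $\ZZ$. For every integer $a$ and every $|y|\le R$,
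\begin{equation}\label{eq:table}
y^2+(\Lambda G+\pi_r)(Ma+y)+\Lambda G(Ma-y)=2\Lambda M^2a^2+(y-p_r(a))^2.
\end{equation}

To $(s,y)\in\ZZ^k\times\ZZ^4$ we associate $k+12$ coordinates:
\[
x_r=y_r,\quad x_{4+r}=Ma(s)+y_r,\quad x_{8+r}=Ma(s)-y_r,\quad x_{12+i}=\lambda_i(s),
\]
for $r\le4$ and $i\le k$. Give them the integer-valued convex costs $g_r(x)=x^2$, $g_{4+r}=\Lambda G+\pi_r$, $g_{8+r}=\Lambda G$ and $g_{12+i}(x)=8\Lambda M^2(x^2-\beta_ix)$. By~\eqref{eq:cube} and~\eqref{eq:table}, for $y\in\{0,\dots,R\}^4$ the total cost is
\[
\sum_jg_j(x_j)=8\Lambda M^2\sum_i\gamma_is_i(s_i-1)+\sum_{r\le4}\bigl(y_r-p_r(a(s))\bigr)^2.
\]
This is nonnegative. It vanishes exactly when $s\in\{0,1\}^k$ and $y=p(a(s))$. We call the corresponding $2^k$ vectors $x$ \emph{good}.

\emph{Step 3: a single budget.} Translate the coordinates with index above $4$, together with their costs, so that all good vectors are nonnegative. Let $K\ge2$ be an integer that bounds their coordinate sums. Add a last coordinate $x_{k+13}=K-\sum_{j\le k+12}x_j$ of cost zero. Put $n_j=R$ for $j\le4$ and $n_j=K$ otherwise. All good vectors lie in the box $0\le x_j\le n_j$.

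Since $\lambda$ has an integer linear inverse, an integer vector $x$ arises from some $(s,y)$ if and only if it satisfies nine affine equations $E_0=\dots=E_8=0$ with integer coefficients. The first eight express $x_5,\dots,x_{12}$ through $x_1,\dots,x_4$ and $x_{13},\dots,x_{k+12}$, and $E_8=\sum_jx_j-K$. Let $\Gamma$ be an integer larger than every $|E_q|$ on the box. On the integer points of the box, the nine equations are equivalent to $\sum_q\Gamma^qE_q=0$, since the first nonzero $E_q$ would have to be divisible by $\Gamma$. Write $\sum_q\Gamma^qE_q=\sum_jl_jx_j-B$. As $\Gamma$ grows, $l_j=\Gamma^8+O(\Gamma^7)$ and $B=K\Gamma^8+O(\Gamma^7)$. We take $\Gamma$ large enough that $0<l_j<B$ for all $j$.

\emph{Step 4: the items.} Use a bin of size $B$. For every $j$ and $1\le t\le n_j$, create an item $(j,t)$ of length $l_j$ and weight $\Theta l_j-g_j(t)+g_j(t-1)$, where $\Theta$ is a large integer. The items with $j\le4$ are the marked ones. The weights are nonincreasing in $t$, and strictly decreasing for $j\le4$. The heaviest set with $x_j$ items of each kind $j$ therefore has weight
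\[
\Theta\sum_jl_jx_j-\sum_jg_j(x_j)+\sum_jg_j(0),
\]
and for $j\le4$ it must use the first $x_j$ items. Good vectors fill the bin exactly. So, for large $\Theta$, every optimal packing fills the bin exactly and minimizes the total cost subject to this. Its vector is therefore good, and every good vector gives an optimal packing. This proves property~1. As $\Theta$ grows, the weights are $\Theta l_j+O(1)$ and $\OPT=\Theta B+O(1)$, which gives positivity and property~2. All the choices are effective. \qed
\end{proof}

\begin{proof}(Lemma~\ref{lem:count})
Add $q+1$ agents of length $B$ and weight $t$, and let $\phi(t,q)$ be the Shapley value of one of them. Its marginal contribution is zero if another added agent precedes it. Its marginal contribution to $S\subseteq N_0$ is $\max\{t-v(S),0\}$. Hence
\begin{align*}
\phi(\tau+1,q)-\phi(\tau,q)&=\sum_{s=0}^{n_0}c_s\frac{s!\,(n_0+q-s)!}{(n_0+q+1)!}\\
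&=\int_0^1(1-z)^q\sum_{s=0}^{n_0}c_sz^s(1-z)^{n_0-s}\,dz.
\end{align*}
For $q=0,\dots,n_0$, these are linear equations in the $c_s$. The system is nonsingular. Indeed, a polynomial of degree at most $n_0$ that is orthogonal to all these powers $(1-z)^q$ is zero, and the polynomials $z^s(1-z)^{n_0-s}$ are linearly independent. \qed
\end{proof}

\begin{proof}(Theorem~\ref{thm:dichotomy})
Part~1 follows from Theorems~\ref{thm:exact} and~\ref{thm:fptas}. In part~2, $\PPP$ contains every finite antichain. We first turn aligned games into antichains.

Label the agents of an aligned game $1,\dots,n$ so that both $l_i$ and $w_i$ are nondecreasing. For an integer $K>n^2$, let $v_K$ be the game with lengths $Kl_i+i$, weights $Kw_i+i$ and bin size $KB+K-1$. Its lengths and weights strictly increase, so its dominance order is an antichain. It has the same feasible packings as $v$. Moreover, $v_K(S)=Kv(S)+u(S)$, where $u(S)\in[0,n^2]$ is the largest label sum of an optimal packing of $S$ and does not depend on $K$. Therefore
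\begin{equation}\label{eq:perturb}
\phi_i(v)=\phi_i(v_{K+1})-\phi_i(v_K),\qquad|\phi_i(v_K)/K-\phi_i(v)|\le n^2/K.
\end{equation}
With $K=n^2+1$, a pseudo-polynomial time algorithm for antichains would give one for aligned games, contradicting Theorem~\ref{thm:lower}.

For approximation, we reduce from the NP-complete problem Exact Cover by 3-Sets, using the usual encoding by digits. Given $m$ triples in $\{0,\dots,3q-1\}$, put $H=(q+1)^{3q}$ and
\[
a_A=H+\sum_{e\in A}(q+1)^e\ \text{ for each triple $A$},\qquad t=qH+\sum_{e=0}^{3q-1}(q+1)^e.
\]
A multiset of the numbers $a_A$ with sum $t$ has at most $q$ members, since $t<(q+1)H$. No carries occur in base $q+1$, so it is an exact cover. Conversely, an exact cover has sum $t$.

Let $B=2t$. Create $r$ agents of length and weight $2a_A$ for each triple $A$, and one agent $i$ of length and weight $1$. This game is aligned and has $n=mr+1$ agents. The marginal contribution of $i$ to $S$ is $0$ if a subset of $S$ fills the bin exactly, and $1$ otherwise. If there is no exact cover, then $\phi_i=1$. If there is one, then $i$ contributes only when it precedes all $r$ copies of one of the $q$ triples of that cover, so $\phi_i\le q/r$.

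Take $K=n^3$ in~\eqref{eq:perturb}. Then $\phi_i(v_K)/K$ is at least $1/2$ in the first case and at most $2q/r$ in the second. Choose $r$, polynomial in $mq$, with $r^\epsilon>8mq$. The ratio of the two bounds is $r/(4q)>2mr^{1-\epsilon}\ge n^{1-\epsilon}$. \qed
\end{proof}

\section{Missing Proofs from Section~\ref{sec:general}}\label{app:C}

\begin{proof}(Theorem~\ref{thm:separation})
Let $k\ge2$ and $B=k(k+2)$. The $n=5k$ agents are:
\begin{itemize}
\item \emph{long} agents of length $k+2$ and weights $4k^2+2k+j$, for $1\le j\le2k$;
\item \emph{short} agents of length $k+1$ and weights $4k^2+j$, for $1\le j\le2k$;
\item $k$ \emph{fillers} of length $1$ and weight $4k$.
\end{itemize}
Any $k$ non-fillers fit into the bin, and no $k+1$ do. Each non-filler outweighs all fillers together. So if $S$ has at least $k$ non-fillers, an optimal packing uses exactly $k$ of them, and it has room for one filler per short agent used.

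For such $S$, if no filler is present, $v(S)$ is the sum of the $k$ largest weights, and every long agent beats every short one. If all fillers are present, $v(S)$ is the sum of the $k$ largest weights of non-fillers after adding $4k$ to each short agent. Then every short agent beats every long one.

Fix any order. Take its shortest prefix that contains $k$ long agents or $k$ short agents, and call that kind \emph{early}. More than $k$ agents of the other kind, the \emph{late} kind, come after the prefix. Include either all fillers or none, so that late agents beat early ones. Let $Y$ be a set of $\lfloor k/2\rfloor$ early agents in the prefix. For $1\le j\le|Y|$, add to $Y$ a fixed set of $k-j$ late agents from after the prefix. The value of this coalition determines the total weight of the $j$ heaviest members of $Y$. These totals determine $Y$. Different sets $Y$ must therefore lead to different states at the end of the prefix, and there are at least $\binom{k}{\lfloor k/2\rfloor}=2^{\Omega(n)}$ states.

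The concave representation is given by Lemma~\ref{lem:concave}, with one chain for each length and $\psi(x,t)=t$. The automaton for a point $x$ stores the current chain, the number of members read in it, and the size, length and weight of the part of $T_S(x)$ read so far. \qed
\end{proof}

\begin{proof}(Corollary~\ref{cor:budgets})
Form one chain for each length vector, sorted by nonincreasing weight. Let $F_S(x)=w(T_S(x))$ if $|T_S(x)|=\sum_jx_j$ and $x$ meets all the budgets, and $F_S(x)=-\infty$ otherwise. The budget conditions are linear in $x$ and do not depend on $S$. As in Lemma~\ref{lem:concave}, $F_S$ is concave with maximum $v(S)$. The automaton for $x$ need not store any length, so it has $(n+\max_iw_i)^{O(1)}$ states. Apply Theorem~\ref{thm:general} with $|X|=(n+1)^d$ and $\psi(x,t)=t$. \qed
\end{proof}

\begin{proof}(Corollary~\ref{cor:data})
Take $F_S=-L_0-\sum_{i\in S}L_i$ and $\psi(x,t)=u(x)-u(x_\emptyset)$. The automaton for $x$ stores the accumulated loss at $x$, so it has at most $(n+1)W+1$ states. Apply Theorem~\ref{thm:general}. \qed
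\end{proof}

\end{document}
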